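# Depth weights dominate Tyler's shape matrix: a Stein phenomenon for elliptical distributions with known center

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tyler's shape matrix uses only the directions of the observations. Weighting these by depth or rank can gain efficiency at some elliptical distributions and lose it at others. We show that, with known center and fixed dimension $p\ge2$, the loss can be avoided entirely. Under Stein's loss for shape, weights of James–Stein type give strictly smaller risk than Tyler's matrix at every elliptical distribution whenever $n\ge\max(4,p+1)$. For $n=3$ and $p=2$ no affine equivariant estimator does so. We then construct explicit depth weights that attain the asymptotic efficiency bound at every radial distribution. Beyond a sample size that does not depend on the radial distribution, they also have strictly smaller exact risk than Tyler's matrix. This holds for locally smooth, nondegenerate losses of polynomial growth, including the squared angular error of a principal component with a given relative eigenvalue gap. A modification keeps both properties and has asymptotic breakdown point $1/2$.

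## 1 Introduction

A simple way to protect principal components analysis (PCA) against heavy tails is to discard the lengths of the centered observations. This gives the sign covariance matrix (SCM) of Locantore et al. (1999) and Visuri et al. (2000), and its affine equivariant counterpart, the shape matrix of Tyler (1987). Under an elliptical model, neither depends on the radial distribution. Magyar and Tyler (2014) showed that Tyler's matrix asymptotically dominates the SCM for estimating eigenprojections. Tyler's matrix also minimizes the maximum asymptotic variance over elliptical distributions, but its efficiency at the normal is only $p/(p+2)$.

Several methods try to recover the information in the lengths. Majumdar (2015) and Majumdar and Chatterjee (2019) weight the signs by a decreasing function of data depth, and report gains over Tyler's matrix at normal and $t$ distributions. The R-estimators of Hallin, Oja and Paindaveine (2006) are efficient at a chosen radial density; see also Fortunati et al. (2020). However, their normal-score and Student-score versions are less efficient than Tyler's matrix under very heavy tails. Adaptive estimation (Bickel, 1982) gives efficiency at each regular distribution separately, and does not compare risks over all distributions at any fixed sample size. When $p$ grows proportionally with $n$, Elmerraji et al. (2026) show that the SCM beats Tyler's matrix in asymptotic Frobenius risk. That gain comes from shrinkage toward sphericity and does not use the lengths.

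In this paper we ask whether depth weights can improve on Tyler's matrix in exact risk, at all elliptical distributions at once. The difficulty is that the available gain tends to zero as the log-radii spread out, so any error term that is merely small in $n$ eventually swamps it. For known center and fixed $p$ we obtain the following answers.

* Under Stein's loss, Tyler's matrix is dominated by an affine equivariant estimator if and only if $n\ge4$. For $n\ge4$, so is every symmetric, affine equivariant function of the signs with square integrable loss.
* One explicit depth-weighted estimator is asymptotically efficient at every radial distribution, and has smaller exact risk than Tyler's matrix for every configuration of radii once $n\ge n_0$. For principal components, $n_0$ depends only on $p$ and the relative eigenvalue gap.
* Both properties are compatible with asymptotic breakdown point $1/2$.

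The gain comes from the estimation error in the depths. A weight $w$ computed from the population depth is independent of the sign, so it multiplies the asymptotic variance of the SCM eigenvectors by $Ew^2/(Ew)^2\ge1$. The derivation in Majumdar (2015) treats the estimation of depth as negligible, and so cannot account for the gains simulated there. Estimated log-distances, in contrast, are the true log-radii plus an error that is correlated with the error in the shape. The $n-1$ contrasts of the log-radii act as nuisance location parameters, and three of them suffice for a Stein effect.

That three nuisance parameters can make an invariant estimator inadmissible was conjectured by Stein, and established in location models by Portnoy (1975); see also Berger (1976). The proofs for Section 3 adapt the perturbation argument of Stein (1956) and the limiting Bayes argument of Blyth (1951). The estimator of Section 4 combines the one-step form of Hallin et al. (2006) with penalized score estimation as in Cox (1985). Adaptation itself is a familiar idea. To our knowledge, the exact dominance and its compatibility with adaptation are new.

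Section 2 sets up the model. Section 3 treats all sample sizes under Stein's loss. Section 4 gives the adaptive estimator, the main theorem and its consequence for PCA. Section 5 deals with efficiency and breakdown, and Section 6 concludes. Appendix A contains technical lemmas and Appendix B the proofs.

## 2 Preliminaries

### 2.1 Spatial signs and Tyler's matrix

Let $n>p\ge2$ and take the known center to be the origin. We observe
$$X_i=e^{\xi_i}\Sigma^{1/2}U_i,\qquad i=1,\dots,n,$$
where $\Sigma$ is positive definite and the $U_i$ are independent and uniform on the unit sphere of $\mathbb R^p$. Unless stated otherwise, the vector of log-radii $\xi\in\mathbb R^n$ is fixed and arbitrary. By conditioning, a risk comparison valid for all $\xi$ holds for samples from every elliptical distribution with no atom at its center.

Shape matrices are identified up to positive scalars. An estimator $V$ is *affine equivariant* if $V(MX_1,\dots,MX_n)\propto MV(X_1,\dots,X_n)M^T$ for all nonsingular $M$. It is *sign-based* if it depends only on the vectors $X_i/|X_i|$. Tyler's matrix is the solution, with $\det T=1$, of
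$$T=\frac pn\sum_{i=1}^n\frac{X_iX_i^T}{X_i^TT^{-1}X_i}.$$
If every $p$ observations are linearly independent, it exists and is the unique minimizer of $\sum_i\log X_i^TV^{-1}X_i$ subject to $\det V=1$ (Tyler, 1987; Kent and Tyler, 1988).

We write $\|\cdot\|$ for the Frobenius norm, $\operatorname{cond}$ for the ratio of the extreme eigenvalues, and $\mathbb S_0$ for the symmetric matrices of trace zero. For $y\in\mathbb R^n$, $\bar y$ is the mean and $\tilde y$ is the centered vector.

### 2.2 Depth weights

Put
$$y_i=\log|T^{-1/2}X_i|,\qquad s_i=\frac{T^{-1/2}X_i}{|T^{-1/2}X_i|},\qquad Z_i=p\,s_is_i^T-I.$$
The Mahalanobis depth of $X_i$ relative to $T$ is $(1+e^{2y_i})^{-1}$, so functions of $y$ are functions of the estimated depths. For $g\in\mathbb R^n$ with $\bar g=0$, define
$$T[g]=T+\frac pn\sum_{i=1}^n g_i\frac{X_iX_i^T}{X_i^TT^{-1}X_i}=T^{1/2}(I+H_g)T^{1/2},\qquad H_g=\frac1n\sum_{i=1}^n g_iZ_i. \tag{1}$$
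This is the right side of Tyler's equation with weights $1+g_i$. A linear transformation of the data shifts all the $y_i$ by one constant. Hence $T[g]$ is affine equivariant whenever $g$ is a function of $\tilde y$.

### 2.3 Loss functions

We measure the error of $V$ by $\ell(\Sigma^{-1/2}V\Sigma^{-1/2})$, where $\ell$ is measurable and invariant under positive scalars. The expectation is denoted by $R_\ell(V)$. Stein's loss, minimized over the scale, is
$$L(W)=p\log(\operatorname{tr}W/p)-\log\det W.$$

**Definition 2.1.** For $B\ge1$, the class $\mathcal L(B)$ consists of the losses satisfying:

**(L1)** $0\le\ell(W)\le B\operatorname{cond}(W)^B$ and $\ell(I)=0$.

**(L2)** On $\{A\in\mathbb S_0:\|A\|\le1/B\}$, the map $A\mapsto\ell(e^A)$ has continuous derivatives up to order three, bounded by $B$.

**(L3)** Its second-order Taylor polynomial at $0$, a quadratic form $Q$ on $\mathbb S_0$, has $\operatorname{tr}Q\ge1/B$.

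No continuity is required away from the truth, which matters for eigenvectors. The loss $L$ belongs to $\mathcal L(B)$ for some $B=B(p)$.

## 3 A Stein phenomenon for spatial signs

The definitions in Section 2.2 make sense with any shape estimator of determinant one in place of Tyler's matrix. Our first result holds in that generality.

**Theorem 3.1.** *Let $n\ge\max(4,p+1)$. Let $T$ be Tyler's matrix, or any other sign-based, affine equivariant estimator that is symmetric in the observations and whose loss $L$ has a finite second moment. There are constants $\eta,b>0$, depending only on $n$, $p$ and the estimator, such that for*
$$g=\frac{\eta\,\tilde y}{b+|\tilde y|^2}$$
*we have, for all $\Sigma$ and all $\xi\in\mathbb R^n$,*
$$R_L(T[g])\le R_L(T)-\frac{4p^2\eta^2}{n(b+|\tilde\xi|^2)}.$$

The weights $1+g_i$ are positive and decrease with depth, as in Majumdar (2015). In addition, they tend to one as the depths spread out. The bound $n\ge4$ is sharp.

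**Theorem 3.2.** *Let $p=2$ and $n=3$, and let $T$ be Tyler's matrix. Suppose that $V$ is affine equivariant and that $R_L(V)\le R_L(T)$ whenever the $\xi_i$ are independent $N(0,v)$, for every $v>0$. Then $V\propto T$ almost surely, for every $\Sigma$ and $\xi$.*

Thus, under $L$, Tyler's matrix is admissible among affine equivariant estimators exactly when $n=3$. From now on $T$ denotes Tyler's matrix.

## 4 Adaptive depth weights

### 4.1 The estimator and its exact risk

The gain in Theorem 3.1 may be very small. To obtain the full gain we replace the linear function of $y$ by an estimated score function. Let
$$K=\lceil\log n\rceil,\qquad \varphi(z)=(\tanh z,\tanh^2z,\dots,\tanh^Kz)^T.$$
For $y\in\mathbb R^n$, compute the following.

1. Standardize by $m(y)=\operatorname{med}_iy_i$ and $\sigma(y)=1+\operatorname{med}_i|y_i-m(y)|$, giving $z_i=(y_i-m)/\sigma$.
2. Let $d=n^{-1}\sum_i\varphi'(z_i)$. Let $\Gamma$ be the empirical covariance matrix of the $\varphi(z_i)$, with divisor $n$, plus $K^{-1}I_K$. Put
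$$J(y)=\frac{d^T\Gamma^{-1}d}{\sigma^2},\qquad a(y)=\frac{J(y)}{p^2+J(y)}.$$
3. Put
$$h_y(x)=\frac{p+2}{\sigma\,(p^2+J(y))}\,d^T\Gamma^{-1}\varphi\Big(\frac{x-m}{\sigma}\Big),\qquad g_i(y)=h_y(y_i)-\frac1n\sum_jh_y(y_j).$$

Here $J(y)$ is an estimate of the Fisher information for location of the $y_i$. With $y$ as in Section 2.2 and $g=g(y)$, our estimator is
$$\hat V=T[\tau g],\qquad \tau=\min\{1,\ n^{-1/3}/\|H_g\|\}.$$
The weights need not be positive, but the factor $\tau$ ensures that
$$(1-n^{-1/3})T\preceq\hat V\preceq(1+n^{-1/3})T. \tag{2}$$
The estimator is affine equivariant. Given $T$, it requires only averages, two medians and one linear system of order $K$.

**Theorem 4.1.** *For every $p\ge2$ and $B\ge1$ there are constants $C$ and $n_0$ such that, for all $n\ge n_0$, all $\ell\in\mathcal L(B)$, all $\Sigma$ and all $\xi\in\mathbb R^n$,*
$$\frac{R_\ell(\hat V)}{R_\ell(T)}\le1-a(\xi)\Big(1-\frac{(\log n)^C}{\sqrt n}\Big)<1. \tag{3}$$

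The gain $a(\xi)$ is positive, but its infimum over $\xi$ is zero. Dominance holds because the error term in (3) is a multiple of the gain. The estimator does not depend on the loss.

### 4.2 Eigenvectors

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$, with unit eigenvectors $\gamma_1,\dots,\gamma_p$. Let $\gamma_j(V)$ be a measurable choice of the $j$th unit eigenvector of $V$. The criterion used in the simulations of Majumdar (2015) is the mean squared prediction angle
$$\mathrm{MSPA}_j(V)=E\big(\arccos|\gamma_j^T\gamma_j(V)|\big)^2.$$

**Corollary 4.2.** *For every $p\ge2$ and $\zeta>0$ there is $n_0(p,\zeta)$ with the following property. If $n\ge n_0$ and $\max(\lambda_j/\lambda_k,\lambda_k/\lambda_j)\ge1+\zeta$ for all $k\ne j$, then*
$$\mathrm{MSPA}_j(\hat V)<\mathrm{MSPA}_j(T)\qquad\text{for all }\xi\in\mathbb R^n.$$
*The ratio of the two sides satisfies (3) with $C=C(p,\zeta)$.*

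No bound on the condition number of $\Sigma$ is needed.

## 5 Robustness and efficiency properties

### 5.1 Asymptotic efficiency

Now let the $\xi_i$ be independent with an arbitrary common distribution $F$. Its Fisher information is $\mathcal I=\int(f')^2/f$ if $F$ has an absolutely continuous density $f$, and $\mathcal I=\infty$ otherwise. Put
$$s_F=\frac{p(p+2)}{p^2+\mathcal I}.$$

**Theorem 5.1.** *Normalize $\hat V$ and $\Sigma$ to have determinant one. For every $F$, $\sqrt n\log(\Sigma^{-1/2}\hat V\Sigma^{-1/2})$ converges in distribution to a centered normal element of $\mathbb S_0$ whose covariance is $2s_F$ times the identity. In particular, if $\lambda_j$ is simple and the sign of $\gamma_j(\hat V)$ is chosen to match $\gamma_j$, then*
$$\sqrt n\,(\gamma_j(\hat V)-\gamma_j)\xrightarrow{D}N\Big(0,\ s_F\sum_{k\ne j}\frac{\lambda_j\lambda_k}{(\lambda_j-\lambda_k)^2}\gamma_k\gamma_k^T\Big).$$

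For regular densities, $p^2+\mathcal I$ is the radial information $\mathcal J_p$ of Hallin et al. (2006), and $s_F$ is the efficiency bound in their Proposition 3.1. The corresponding factor for Tyler's matrix is $(p+2)/p$. At the normal $s_F=1$, and at $t_\nu$ it equals $(p+\nu+2)/(p+\nu)$. Table 1 gives the resulting efficiencies.

| | $t_5$ | $t_6$ | $t_{10}$ | $t_{15}$ | $t_{25}$ | Normal |
|---|---|---|---|---|---|---|
| Tyler | 1.50 | 1.00 | 0.67 | 0.59 | 0.55 | 0.50 |
| Best reported by Majumdar (2015) | 2.11 | 1.49 | 1.10 | 1.00 | 0.95 | 0.88 |
| $\hat V$ | 2.33 | 1.60 | 1.14 | 1.06 | 1.02 | 1.00 |

*Table 1: Asymptotic efficiencies of eigenvectors relative to those of the sample covariance matrix, for $p=2$.*

### 5.2 Breakdown

By (2), $\hat V$ has the same breakdown point and asymptotic bias as $T$. A higher breakdown point can be obtained by checking $\hat V$ against a more robust estimator, a device used by He and Wang (1996). To preserve exact dominance, the tolerance of the check must grow with the spread of the depths.

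We use a sign-based minimum distance estimator, in the spirit of Donoho and Liu (1988). Let
$$\delta(V)=\sup_{u,v\ne0}\Big|\frac1n\#\{i:(u^TX_i)(v^TX_i)<0\}-\frac1\pi\angle(V^{1/2}u,V^{1/2}v)\Big|$$
and $\mathcal C=\{V:\det V=1,\ \delta(V)\le\inf\delta+1/n\}$. Give the shapes of determinant one the Riemannian distance $\operatorname{dist}(V,W)=\|\log(W^{-1/2}VW^{-1/2})\|$.

If $\inf\delta+1/n<1/2$, then $\mathcal C$ is bounded (Appendix B), and we let $S$ be its circumcenter. Otherwise let $S=T$. Let $\sigma_S$ be the scale $\sigma(\cdot)$ of the numbers $\log|S^{-1/2}X_i|$. Define the affine equivariant estimator
$$\check V=\begin{cases}\hat V&\text{if }T\text{ exists and }\operatorname{dist}(\hat V,S)\le n^{-1/4}\sigma_S,\\ S&\text{otherwise.}\end{cases}$$

**Theorem 5.2.** *Theorem 4.1, Corollary 4.2 and Theorem 5.1 hold for $\check V$. Moreover, for every $F$ and every $\varepsilon<1/2$, almost surely*
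$$\limsup_{n\to\infty}\ \sup\ \operatorname{cond}(\Sigma^{-1}\check V)\le\Psi(\varepsilon):=\Big(\frac{1+\sin\pi\varepsilon}{1-\sin\pi\varepsilon}\Big)^2,$$
*where the supremum is over all replacements of at most $\varepsilon n$ observations by arbitrary nonzero vectors.*

Using the estimator of Theorem 3.1 for $n<n_0$ and $\check V$ thereafter gives the following.

**Corollary 5.3.** *For every $p\ge2$, with known center, there is a sequence of affine equivariant shape estimators with three properties. Its risk under $L$ is strictly below that of Tyler's matrix for all $n\ge\max(4,p+1)$, all $\Sigma$ and all $\xi$. It has the limit distribution of Theorem 5.1 for every $F$. It has bounded asymptotic bias under every contamination fraction below $1/2$.*

## 6 Conclusion

The minimax property of Tyler's matrix suggests that efficiency at light tails must be paid for at heavy tails. With known center, no such payment is needed, even in exact risk.

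Our results have limits. The threshold $n_0$ is not explicit, and its dependence on $p$ has not been tracked. For eigenvectors it also depends on the gap, so Corollary 4.2 does not cover nearly tied eigenvalues. We know no fast algorithm for the estimator $S$. Finally, the proofs use exact exchangeability of the standardized signs, which fails when the center is estimated. Whether dominance survives in that case remains open.

# Appendix

By equivariance we take $\Sigma=I$, except in the proof of Corollary 4.2. Put
$$A=\log T,\qquad e_i=y_i-\xi_i=\tfrac12\log U_i^TT^{-1}U_i,\qquad Z_i^0=pU_iU_i^T-I,\qquad \kappa=\frac p{p+2}.$$
Then $|e_i|\le\|A\|/2$. The triples $(A,e_i,Z_i)$ are exchangeable and do not depend on $\xi$. Tyler's equation says that $\sum_iZ_i=0$. The $Z_i^0$ are independent and centered, with covariance $2\kappa$ times the identity on $\mathbb S_0$.

Constants $c,C>0$ depend only on $p$ and $B$, and may change from line to line. We write $Y=\tilde O(r)$ if for every $k$ we have $(E\|Y\|^k)^{1/k}\le K^{C_k}r$, with $C_k$ independent of $n$ and $\xi$. Such bounds multiply, by Hölder's inequality.

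## A Technical lemmas

**Lemma A.1.** *For all $n>p$ and $r>0$, $P(\|A\|>r)\le C\exp\{-cn\min(r,r^2)\}$.*

*Proof.* The matrix $A$ minimizes $\Phi(M)=n^{-1}\sum_i\log U_i^Te^{-M}U_i$ over $\mathbb S_0$. This function vanishes at $0$, is convex along rays, and satisfies
$$\Phi(M)=-\frac1p\operatorname{tr}(\bar Z^0M)+\frac1{2n}\sum_i\{|MU_i|^2-(U_i^TMU_i)^2\}+O(\|M\|^3).$$
The quadratic term has mean $\|M\|^2/(2p+4)$. For $r$ below a small constant, Hoeffding's inequality shows that $\Phi>0$ on $\{\|M\|=r\}$ except with probability $Ce^{-cnr^2}$. By convexity, $\|A\|<r$ on that event.

For large $r$, split the sample into $\lfloor n/(p+1)\rfloor$ blocks with sizes between $p+1$ and $2p+1$. For a given block, let $\Delta$ be the least absolute determinant of $p$ of its vectors. Let $M\in\mathbb S_0$ have smallest eigenvalue $-\lambda$, with unit eigenvector $v$. Then $\lambda\ge\|M\|/p$.

Select the $p$ vectors of the block with the smallest $|U_i^Tv|$. Expanding their determinant shows that one of them has $|U_i^Tv|\ge\Delta/p$. Every unselected vector therefore has $U_i^Te^{-M}U_i\ge e^\lambda(\Delta/p)^2$. By Hadamard's inequality, the product of $U_i^Te^{-M}U_i$ over the selected vectors is at least $\Delta^2$. Hence
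$$\sum_{i\in\text{block}}\log U_i^Te^{-M}U_i\ge\|M\|/p-(2p+4)\log(p/\Delta). \tag{A.1}$$
Since $\Phi(A)\le0$, $\|A\|$ is at most $C$ times the average of the independent variables $\log(p/\Delta)$.

An absolute determinant of uniform vectors is a product of independent distances to subspaces, each with a finite moment of order $-1/2$. Thus $E\Delta^{-1/2}\le C$, and Chernoff's bound gives the claim for $r\ge C$. Intermediate values of $r$ are covered by decreasing $c$. ∎

**Lemma A.2.** *Let $A^0=\bar Z^0/\kappa$, and let $f_1,\dots,f_n\in[-1,1]$ be nonrandom. Then $A=A^0+\tilde O(n^{-1})$, and*
$$\frac1n\sum_if_iZ_i=\frac1n\sum_i\tilde f_iZ_i^0+\tilde O(n^{-1}),\qquad \frac1n\sum_if_ie_iZ_i=-\frac{\bar f}{p+2}A+\tilde O(n^{-1}).$$

*Proof.* Uniformly in $U_i$ and $A$,
$$Z_i=Z_i^0-\tfrac p2(AU_iU_i^T+U_iU_i^TA)+p(U_i^TAU_i)U_iU_i^T+O(\|A\|^2),$$
$$e_iZ_i=-\tfrac12(U_i^TAU_i)Z_i^0+O(\|A\|^2).$$
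The terms linear in $A$ are independent, bounded linear maps applied to $A$. Their means are $-\kappa$ and $-1/(p+2)$ times the identity, respectively. Weighted averages of these maps are within $\tilde O(n^{-1/2})$ of their means, and $A=\tilde O(n^{-1/2})$ by Lemma A.1. This gives the last claim, and also
$$\frac1n\sum_if_iZ_i=\frac1n\sum_if_iZ_i^0-\kappa\bar fA+\tilde O(n^{-1}).$$
Taking $f_i=1$ gives the first claim. Substituting it back gives the second. ∎

**Lemma A.3.** *(i) For every $y\in\mathbb R^n$ we have $|h_y|\le K^C/\sigma(y)$, $|h_y'|\le K^C/\sigma(y)^2$ and $c\le\sigma(y)^2a(y)\le K^C$. Also*
$$\frac1n\sum_ih_y'(y_i)=(p+2)a(y),\qquad \frac{\kappa^2}n\sum_ig_i(y)^2\le a(y)(1-a(y)). \tag{A.2}$$
*(ii) Let $\sigma=\sigma(\xi)$ and $\rho=\max_i|y_i-\xi_i|\le\sigma/4$. Then*
$$h_y(y_i)=h_\xi(\xi_i)+h_\xi'(\xi_i)(y_i-\xi_i)+\sum_{l=1}^{K+2}b_lf_{li}+O(K^C\rho^2/\sigma^3).$$
*Here the $f_{li}\in[-1,1]$ depend only on $\xi$, the $b_l$ do not depend on $i$, and $|b_l|\le K^C\rho/\sigma^2$. In particular, $|g_i(y)-g_i(\xi)|\le K^C\rho/\sigma^2$.*

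*Proof.* We have $\Gamma^{-1}\preceq KI_K$ and $(1+z^2)(|\varphi'(z)|+|\varphi''(z)|)\le K^C$. These give the upper bounds in (i). At least half of the $z_i$ lie in $[-1,1]$, so $d^T\Gamma^{-1}d\ge d_1^2/\Gamma_{11}\ge c$, which gives the lower bound. The identity in (A.2) is immediate. Since $\Gamma$ exceeds the empirical covariance matrix,
$$\frac{\kappa^2}n\sum_ig_i^2\le\frac{p^2J}{(p^2+J)^2}=a(1-a).$$

For (ii), note that $|m(y)-m(\xi)|\le\rho$ and $|\sigma(y)-\sigma|\le2\rho$. Write $z_i=z_i(\xi)$. Then $z_i(y)=(z_i+u_i)/(1+v)$, where
$$u_i=\frac{y_i-\xi_i-m(y)+m(\xi)}\sigma,\qquad v=\frac{\sigma(y)}\sigma-1,\qquad |u_i|,|v|\le\frac{2\rho}\sigma\le\frac12.$$
By the decay of $\varphi'$ and $\varphi''$, uniformly in $z_i$,
$$\varphi(z_i(y))=\varphi(z_i)+(u_i-vz_i)\varphi'(z_i)+O(K^C\rho^2/\sigma^2),\qquad \varphi'(z_i(y))=\varphi'(z_i)+O(K^C\rho/\sigma).$$
So $d$, $\Gamma$ and $\Gamma^{-1}$ change by $O(K^C\rho/\sigma)$ in passing from $\xi$ to $y$.

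Write $h_y(y_i)=\theta(y)^T\varphi(z_i(y))$. Then $|\theta(\xi)|\le K^C/\sigma$ and $|\theta(y)-\theta(\xi)|\le K^C\rho/\sigma^2$. Multiplying out gives the expansion. Up to normalization, the $f_{li}$ are the $K$ coordinates of $\varphi(z_i)$, together with $\theta(\xi)^T\varphi'(z_i)$ and $z_i\theta(\xi)^T\varphi'(z_i)$. ∎

In all arguments about $\hat V$ we abbreviate $\sigma=\sigma(\xi)$, $a=a(\xi)$ and $g^*=g(\xi)$, which are nonrandom. We also put
$$H=\tau H_{g(y)},\qquad N=\frac1n\sum_ig_i^*Z_i,\qquad N^0=\frac1n\sum_ig_i^*Z_i^0.$$

**Lemma A.4.** *We have*
$$H=N-aA+\tilde O(n^{-1}\sigma^{-2}),\qquad N=N^0+\tilde O(n^{-1}\sigma^{-1}),\qquad N^0=\tilde O(n^{-1/2}\sigma^{-1}).$$

*Proof.* The last two claims follow from Lemma A.2 and $|g_i^*|\le K^C/\sigma$.

Since $\sum_iZ_i=0$, we have $H_{g(y)}=n^{-1}\sum_ih_y(y_i)Z_i$. On the event $\|A\|\le\sigma/2$, insert the expansion of Lemma A.3(ii), with $\rho\le\|A\|/2$. Its first term gives $N$. Its second gives $-aA+\tilde O(n^{-1}\sigma^{-2})$, by Lemma A.2 and (A.2). Each $b_l$ is $\tilde O(n^{-1/2}\sigma^{-2})$ and multiplies an average that is $\tilde O(n^{-1/2})$. The remainder is $\tilde O(n^{-1}\sigma^{-3})$.

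The complementary event has indicator at most $4\|A\|^2/\sigma^2$, and $H_{g(y)}$, $N$ and $aA$ are always bounded by $K^C(1+\|A\|)$. This proves the expansion for $H_{g(y)}$. Finally, $\|H-H_{g(y)}\|\le n\|H_{g(y)}\|^4=\tilde O(n^{-1}\sigma^{-4})$. ∎

## B Proofs

**Proof of Theorem 3.1.** Since $\det T=1$, we have $\|A\|\le C(1+L(T))$, so $E|\tilde e|^2<\infty$. Tyler's matrix meets the moment condition by Lemma A.1.

Let $t_i=pe^{-2e_i}/\operatorname{tr}T\in(0,p]$. Suppose that $\bar g=0$ and $\|H_g\|\le1/2$. Using (1), $\operatorname{tr}H_g=0$ and $\|H_g\|\le p|g|/\sqrt n$, we get
$$L(T[g])-L(T)=p\log\Big(1+\frac{g^T\tilde t}n\Big)-\log\det(I+H_g)\le\frac pn\,g^T\tilde t+\frac{p^2}n|g|^2. \tag{B.1}$$

Each $t_i$ is the same strictly decreasing function of $e_i$. So $\gamma:=-E\,\tilde t^T\tilde e$ is positive unless $e_1=\dots=e_n$ almost surely. In that case the numbers $U_i^TT^{-1}U_i$ would coincide for almost every sample. Applying this also to the sample $MU_i/|MU_i|$ and using equivariance would give $|MU_1|=|MU_2|$ almost surely for every nonsingular $M$, which is false. Hence $\gamma>0$.

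Let $\Pi$ be the centering projection. Exchangeability gives
$$E\tilde t=0,\qquad E\,\tilde t\tilde e^T=-\frac\gamma{n-1}\Pi. \tag{B.2}$$

Put $G(x)=x/(b+|x|^2)$, $x=\tilde\xi$ and $\rho^2=b+|x|^2$, so that $g=\eta G(x+\tilde e)$. We claim that
$$\Big|G(x+\tilde e)-G(x)-\frac{\tilde e}{\rho^2}+\frac{2xx^T\tilde e}{\rho^4}\Big|\le\frac{|\tilde e|^2}{\rho^2\sqrt b}.$$
Indeed, $G(x)$ is a projection of the inversion $w/|w|^2$ at $w=(x,\sqrt b)$. Identify a plane containing $w$ and $u=(\tilde e,0)$ with $\mathbb C$. Inversion is then the conjugate of $1/w$, and the Taylor remainder of $1/w$ is $u^2/\{w^2(w+u)\}$, with $|w+u|\ge\sqrt b$.

Let $\gamma'=\gamma(n-3)/(n-1)>0$ and $\mu=E|\tilde t||\tilde e|^2$. Choose
$$\eta=\frac{\gamma'}{16p},\qquad b=\max\{(2\mu/\gamma')^2,\ E|\tilde e|^2,\ \gamma'^2\}.$$
Then $|g|\le1/(32p)$, so (B.1) applies. By (B.2),
$$E\,\tilde t^TG(x+\tilde e)\le-\frac\gamma{\rho^2}+\frac{2\gamma|x|^2}{(n-1)\rho^4}+\frac\mu{\rho^2\sqrt b}\le-\frac{\gamma'}{2\rho^2}.$$
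Also $\rho\le|w+u|(1+|\tilde e|/\sqrt b)$, so $E|G(x+\tilde e)|^2\le E|w+u|^{-2}\le4/\rho^2$. The expectation of (B.1) is therefore at most
$$\frac{-p\eta\gamma'/2+4p^2\eta^2}{n\rho^2}=-\frac{4p^2\eta^2}{n\rho^2}.\qquad∎$$

**Proof of Theorem 3.2.** Fix unit vectors $u_1,u_2,u_3$ at mutual angles $2\pi/3$. Almost surely there are a unique matrix $M$ with $|\det M|=1$ and unique signs $\iota=(1,\iota_2,\iota_3)$ such that $U_i=\iota_iMu_i/|Mu_i|$. With $\Omega=M^TM$ we have
$$T=MM^T,\qquad e_i=-\tfrac12\log u_i^T\Omega u_i,\qquad X_i=\iota_ie^{y_i}Mu_i.$$
Changing the signs of $U_2$ and $U_3$ shows that $\iota$ is independent of $\Omega$. Relabeling the sample cyclically shows that the law of $\Omega$ is invariant under rotation by $2\pi/3$.

By equivariance, $V\propto MWM^T$, where $W=W(\iota,\tilde y)$ has eigenvalues $e^{\pm r}$ with $r\ge0$. The gain in loss is
$$D(W,\Omega)=L(T)-L(V)=-2\log\frac{\operatorname{tr}\Omega W}{\operatorname{tr}\Omega}.$$
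It satisfies $|D|\le2r$ and $D\le L(T)$. The ratio of traces has the form $\cosh r+q\cos\phi$ with $0\le q\le\sinh r$. Its product over the three rotations of $\Omega$ is
$$\cosh^3r-\tfrac34q^2\cosh r+\tfrac14q^3\cos3\phi\ \ge\ \cosh r.$$
Hence $E_\Omega D(W,\Omega)\le-\frac23\log\cosh r$ for fixed $W$.

On the plane of centered vectors, put
$$\varpi(x)=(1+|x|^2)^{-\alpha}(1+\nu|x|^2)^{-2},\qquad \nu=\alpha^{1/\alpha},$$
with $\alpha>0$ small. This function is integrable and completely monotone in $|x|^2$, so it is a positive multiple of a mixture of centered spherical normal densities. Let $\beta(z)=E|\varpi(z-\tilde e)/\varpi(z)-1|$. The hypothesis and the substitution $z=x+\tilde e$ give
$$0\le\int\varpi(x)\,E\,D(W(\iota,x+\tilde e),\Omega)\,dx\le E_\iota\int\varpi(z)\Big\{-\frac23\log\cosh r(\iota,z)+2r(\iota,z)\beta(z)\Big\}dz.$$
Fubini's theorem applies because $D\le L(T)$.

We have $|\nabla\log\varpi|\le\lambda:=\alpha+2\sqrt\nu$. By Lemma A.1, $\beta\le Ee^{\lambda|\tilde e|}-1\le1/6$ for small $\alpha$. The inequality $ur\le\log\cosh r+u^2$, valid for $0\le u\le1$, applied with $u=6\beta$ gives
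$$E_\iota\int\varpi\log\cosh r\le36\int\varpi\beta^2\le36\,E\big(|\tilde e|^2e^{\lambda|\tilde e|}\big)\int\frac{|\nabla\varpi|^2}\varpi.$$
The second step uses Cauchy–Schwarz along the segment from $z$ to $z-\tilde e$. The last integral is at most
$$8\alpha^2\int(1+|x|^2)^{-1-\alpha}dx+32\nu^2\int|x|^{2-2\alpha}(1+\nu|x|^2)^{-4}dx\le C(\alpha+\nu^\alpha)=2C\alpha.$$

Let $\alpha\to0$. Then $\varpi\to1$ pointwise, and Fatou's lemma gives $r=0$ almost everywhere. Finally, $\Omega$ has a density and $\Omega\mapsto\tilde e$ is a local diffeomorphism. So $\tilde y$ has a density for every $\xi$, and $V\propto T$ almost surely. ∎

**Proof of Theorem 4.1.** Using a smooth cutoff, write $\ell=\ell_1+\ell_2$ with both parts nonnegative. For $M\in\mathbb S_0$, we arrange that $\ell_1(e^M)=0$ if $\|M\|\ge2/(3B)$ and $\ell_2(e^M)=0$ if $\|M\|\le1/(3B)$. Throughout, $n$ is large in terms of $p$ and $B$ only.

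*Step 1: the smooth part.* For $A,H\in\mathbb S_0$ with $\|H\|\le1/2$, put $F(A,H)=\ell_1(e^{A/2}(I+H)e^{A/2})$. This function has bounded derivatives up to order three. Its second-order Taylor polynomial at the origin is $Q(A+H)$. Let $F_A'$ be its derivative in $H$ at $(A,0)$, and write $Q(\cdot,\cdot)$ for the bilinear form of $Q$. Then
$$F(A,H)-F(A,0)=F_A'(H)+Q(H)+O\big((\|A\|+\|H\|)\|H\|^2\big),$$
$$F_A'(M)=2Q(A,M)+O(\|A\|^2\|M\|).$$

By exchangeability, $EF_A'(Z_i)$ does not depend on $i$. Since $\sum_ig_i^*=0$,
$$EF_A'(N)=0.$$
This exact cancellation removes the only term of order $1/\sigma$. Lemmas A.2–A.4 now give
$$E\ell_1(\hat V)-E\ell_1(T)=-2aEQ(A^0)+EQ(N^0-aA^0)+O(K^Cn^{-3/2}\sigma^{-2}).$$

The matrices $A^0$ and $N^0$ are uncorrelated. Moreover,
$$EQ(A^0)=q_n:=\frac{2\operatorname{tr}Q}{\kappa n},\qquad EQ(N^0)=q_n\frac{\kappa^2}n\sum_ig_i^{*2}\le q_na(1-a),$$
by (A.2). Therefore
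$$E\ell_1(\hat V)-E\ell_1(T)\le-aq_n+K^Cn^{-3/2}\sigma^{-2}. \tag{B.3}$$

*Step 2: reduction for the rough part.* We shall prove that
$$E\ell_2(\hat V)-E\ell_2(T)\le e^{-cn}\sigma^{-2}. \tag{B.4}$$
By (2), both $\ell_2(\hat V)$ and $\ell_2(T)$ vanish unless $\|A\|\ge1/(6B)$, and both are at most $C\operatorname{cond}(T)^B$. By Lemma A.1,
$$E\big[\operatorname{cond}(T)^{B+4};\ \|A\|\ge1/(6B)\big]\le e^{-cn}. \tag{B.5}$$
This proves (B.4) when $\sigma\le n^4$. It also shows that the event $\operatorname{cond}(T)\ge\sigma^{1/2}$ contributes at most $Ce^{-cn}\sigma^{-2}$ to $E\ell_2(\hat V)$. It remains to treat the complementary event when $\sigma>n^4$. As $\ell_2$ need not be smooth, we do so by a change of variables.

*Step 3: integration along orbits.* The group $\mathrm{SL}_p(\mathbb R)$ acts on samples of unit vectors by $M\cdot u=(Mu_i/|Mu_i|)_i$, with Jacobian $w_u(M)=\prod_i|Mu_i|^{-p}$. Let $dM$ be Haar measure, which is invariant under left and right translation and under inversion. Put $W(u)=\int w_u(M)\,dM$.

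By (A.1), $w_u(M)\le C(u)\exp(-cn\|\log M^TM\|)$ for $u$ in general position. The Haar measure of $\{\|\log M^TM\|\le r\}$ is at most $Ce^{Cr}$. So $W(u)<\infty$ for large $n$.

The chain rule $w_u(MM')=w_{M'\cdot u}(M)\,w_u(M')$ gives $W(M'\cdot u)=W(u)/w_u(M')$. Substituting $U'=M\cdot U$, we obtain for nonnegative or integrable $f$
$$E\int f(M\cdot U)\frac{w_U(M)}{W(U)}dM=\int E\Big[f(U')\frac{w_{U'}(M^{-1})}{W(U')}\Big]dM=Ef(U).$$
The inner integral on the left is constant on orbits. We may therefore replace $U$ in it by $s=T^{-1/2}\cdot U$:
$$Ef(U)=E\int f(M\cdot s)\frac{w_s(M)}{W(s)}dM. \tag{B.6}$$

*Step 4: the change of variables.* Fix $s$, and hence the $Z_i$ and $N$. The sample with signs $M\cdot s$ has Tyler matrix $MM^T$ and log-distances $y_i(M)=\xi_i-\log|Ms_i|$. Let
$$k(M)=\operatorname{cond}(MM^T)^{1/2},\qquad \mathcal D=\{M:k(M)<\sigma^{1/4}\}.$$
On $\mathcal D$ we have $\max_i|y_i(M)-\xi_i|\le\log k(M)\le\sigma/16$. Put $H(M)=n^{-1}\sum_ig_i(y(M))Z_i$. For $M,M_1\in\mathcal D$, Lemma A.3 gives
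$$\|H(M)\|\le\frac{K^C}\sigma,\qquad \|H(M)-N\|\le\frac{K^C\log k(M)}{\sigma^2},\qquad \|H(M)-H(M_1)\|\le\frac{K^C}{\sigma^2}\max_i|y_i(M)-y_i(M_1)|.$$
In particular $\tau=1$. Let $D(M)$ be $(I+H(M))^{1/2}$, rescaled to determinant one, and let $\Theta(M)=MD(M)$. The estimate for this sample is $\hat V\propto\Theta(M)\Theta(M)^T$.

If $k(M)\|M^{-1}M_1-I\|\le1/2$, then $\max_i|y_i(M)-y_i(M_1)|\le2k(M)\|M^{-1}M_1-I\|$. Hence, in that case,
$$\|D(M)-D(M_1)\|\le K^Ck(M)\sigma^{-2}\|M^{-1}M_1-I\|. \tag{B.7}$$
This has two consequences.

First, $\Theta$ is injective on $\mathcal D$. If $\Theta(M)=\Theta(M_1)$, then $M^{-1}M_1=D(M)D(M_1)^{-1}=I+O(K^C/\sigma)$. So (B.7) applies, and since $K^C\sigma^{-7/4}$ is small it forces $D(M)=D(M_1)$ and $M=M_1$.

Second, $\Theta$ is locally Lipschitz. In left-invariant frames, its derivative is almost everywhere the conjugation $Y\mapsto D^{-1}YD$ plus a map of norm at most $K^Ck(M)\sigma^{-2}$. Conjugation has determinant one, so
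$$\operatorname{Jac}\Theta(M)=1+O(K^Ck(M)\sigma^{-2}).$$

Put $M'=\Theta(M)$, and note that $k(M')$ is within a factor of two of $k(M)$. We have $D^{-1}=I-H(M)/2+O(\|H(M)\|^2)$, and $nk(M')\|H(M)\|\le K^C\sigma^{-1/2}$ is small. Expanding the product $w_s(M)=\prod_i|M'D^{-1}s_i|^{-p}$ and then replacing $H(M)$ by $N$ gives
$$\frac{w_s(M)}{w_s(M')\operatorname{Jac}\Theta(M)}\le1+\Lambda(M')+\frac{n^2K^Ck(M')^2}{\sigma^2},\qquad \Lambda(M')=\frac p2\sum_i\frac{(M's_i)^TM'Ns_i}{|M's_i|^2}.$$
For a sufficiently large exponent $C$, the last term of the bound exceeds $\Lambda(M')^2$ on the whole group. The bound is then nonnegative everywhere.

We can therefore change variables from $M$ to $M'$ in (B.6) and enlarge the domain from $\Theta(\mathcal D)$ to the whole group. A second application of (B.6) yields
$$E\big[\ell_2(\hat V);\operatorname{cond}(T)<\sigma^{1/2}\big]\le E\Big[\ell_2(T)\Big(1+\Lambda+\frac{n^2K^C\operatorname{cond}(T)}{\sigma^2}\Big)\Big].$$
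Here $\Lambda$ is expressed as a function of the sample $U=M'\cdot s$, namely
$$\Lambda=\frac1n\sum_jg_j^*\Lambda_j,\qquad \Lambda_j=\frac p2\sum_iU_i^T\Big(\frac{pU_jU_j^TT^{-1}}{U_j^TT^{-1}U_j}-I\Big)U_i.$$
The variables $\ell_2(T)\Lambda_j$ are integrable and exchangeable, so $E[\ell_2(T)\Lambda]=0$. Together with (B.5), this proves (B.4).

*Step 5: conclusion.* Add (B.3) and (B.4). We have $\sigma^{-2}\le Ca$ by Lemma A.3 and $q_n\ge c/n$ by (L3). Lemmas A.1 and A.2 give $E\ell(T)=q_n+O(K^Cn^{-3/2})$. Dividing by $E\ell(T)$ gives (3). ∎

**Proof of Corollary 4.2.** Take $\Sigma$ diagonal with $\lambda_j=1$. Put $\omega_k=\min(\lambda_k,1/\lambda_k)^{1/2}$ and $\omega=\max_{k\ne j}\omega_k$. Let $\vartheta(W)$ be the angle between the $j$th axis and the $j$th eigenvector of $\Sigma^{1/2}W\Sigma^{1/2}$. It suffices to show that $\vartheta^2/\omega^2\in\mathcal L(B)$ for some $B=B(p,\zeta)$.

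Let $\det W=1$ and $q=\operatorname{cond}(W)$. By the minimax principle, the $j$th eigenvalue $\mu$ of $\Sigma^{1/2}W\Sigma^{1/2}$ lies in $[1/q,q]$. Its unit eigenvector $v$ satisfies $W\Sigma^{1/2}v=\mu\Sigma^{-1/2}v$. It follows that $|\Sigma^{1/2}v|\le q$ and $|\Sigma^{-1/2}v|\le q^3$. Hence
$$\sin^2\vartheta\le\omega^2\big(|\Sigma^{1/2}v|^2+|\Sigma^{-1/2}v|^2\big)\le2q^6\omega^2,$$
which gives (L1).

For $W=e^M$ near $I$, rescale $v$ so that $v_j=1$, and write $v_k=\omega_ku_k$. The eigenvector equation becomes
$$e^MD_1u=\mu D_2u,\qquad D_1=\operatorname{diag}\big(\min(\lambda_k,1)\big),\qquad D_2=\operatorname{diag}\big(\min(1,1/\lambda_k)\big).$$
The entries of $D_1$ and $D_2$ lie in $[0,1]$, and $|(D_1-D_2)_{kk}|\ge\zeta/(1+\zeta)$ for $k\ne j$. The implicit function theorem gives a smooth solution $(u,\mu)$ near $M=0$, with neighborhood and derivative bounds depending only on $p$ and $\zeta$. By the gap and the minimax principle, this solution is the $j$th eigenpair.

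Now $\tan^2\vartheta=\sum_{k\ne j}\omega_k^2u_k^2$, and $\vartheta^2/\tan^2\vartheta$ is a smooth function of $\tan^2\vartheta$. This gives (L2). To first order, $u_k=M_{kj}/(D_2-D_1)_{kk}$. So $Q(M)\ge M_{kj}^2$ for an index $k$ with $\omega_k=\omega$, which gives (L3). ∎

**Proof of Theorem 5.1.** Condition on the radii. By Lemmas A.2 and A.4, the logarithm of the normalized estimator is
$$\frac1n\sum_i\Big(\frac{1-a}\kappa+g_i^*\Big)Z_i^0+o_P(n^{-1/2}).$$
The coefficients are bounded by $K^C$. The covariance of $\sqrt n$ times the leading term is $2v_n/\kappa$ times the identity, where
$$v_n=(1-a)^2+\frac{\kappa^2}n\sum_ig_i^{*2}\le1-a=\frac{p^2}{p^2+J(\xi)}.$$
By Lyapunov's theorem it suffices to show that $v_n\to p^2/(p^2+\mathcal I)$ almost surely. We work on the event, of probability one, that the empirical distribution function satisfies $\sup|F_n-F|=O(n^{-1/3})$.

For the upper bound we use the characterization
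$$\mathcal I=\sup_\psi\frac{(\int\psi'dF)^2}{\int\psi^2dF},$$
over compactly supported $C^1$ functions with $\int\psi^2dF>0$ (Huber, 1981, Theorem 4.2). The pairs $(m(\xi),\sigma)$ are bounded, so we may pass to a subsequence on which they converge, say to $(m_0,\sigma_0)$. With $\psi_\theta(x)=\theta^T\varphi((x-m)/\sigma)$,
$$J(\xi)=\max_{\theta\ne0}\frac{(\int\psi_\theta'dF_n)^2}{\operatorname{Var}_{F_n}\psi_\theta+|\theta|^2/K}.$$
Given $\psi$, approximate $u\mapsto\psi(m_0+\sigma_0\operatorname{artanh}u)$ in $C^1[-1,1]$ by a polynomial, and let $\theta$ consist of its nonconstant coefficients. Letting $n\to\infty$ and then improving the approximation gives $\liminf J(\xi)\ge(\int\psi'dF)^2/\int\psi^2dF$. Thus $\limsup v_n\le p^2/(p^2+\mathcal I)$.

For the lower bound we may assume $\mathcal I<\infty$. The functions $h_\xi$, $h_\xi'$ and $h_\xi^2$ have supremum and total variation at most $K^C$. Replacing $F_n$ by $F$ therefore gives
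$$v_n=(1-a')^2+\kappa^2\operatorname{Var}_Fh_\xi+o(1),\qquad a'=\frac1{p+2}\int h_\xi'\,dF.$$
Integration by parts and Cauchy–Schwarz give $(\int h_\xi'dF)^2\le\mathcal I\operatorname{Var}_Fh_\xi$. Hence
$$v_n\ge(1-a')^2+\frac{p^2a'^2}{\mathcal I}+o(1)\ge\frac{p^2}{p^2+\mathcal I}+o(1).$$
The statement about eigenvectors follows by the delta method. ∎

**Proof of Theorem 5.2.** We first show that, for $\varepsilon<1/2$,
$$\delta(V)+\delta(W)\le2\varepsilon\quad\Longrightarrow\quad\operatorname{cond}(W^{-1}V)\le\Psi(\varepsilon). \tag{B.8}$$
By equivariance take $W=I$. Let $v_-$ and $v_+$ be orthonormal eigenvectors for the smallest and largest eigenvalues of $V$. Define $\theta$ by $\tan\theta=\operatorname{cond}(V)^{-1/4}$, and let
$$u,v=v_-\cos\theta\pm v_+\sin\theta. \tag{B.9}$$
Then $\angle(u,v)=2\theta$ and $\angle(V^{1/2}u,V^{1/2}v)=\pi-2\theta$. So $\pi-4\theta\le2\pi\varepsilon$, which is (B.8). In particular, $\mathcal C$ is bounded when $\inf\delta+1/n<1/2$.

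The space of shapes is complete, simply connected and nonpositively curved. A bounded set in it has a unique circumcenter, which lies in every closed geodesically convex set containing it (Bridson and Haefliger, 1999, Chapter II.2). The sets $\{V:\operatorname{cond}(V)\le q\}$ are closed and geodesically convex. So a bound on the condition numbers in $\mathcal C$ passes to $S$.

*Contamination.* The wedge $\{x:(u^Tx)(v^Tx)<0\}$ has probability $\angle(u,v)/\pi$, and these wedges form a Vapnik–Chervonenkis class. For the clean sample, therefore,
$$P(\delta(I)>r)\le Ce^{-cnr^2} \tag{B.10}$$
(van der Vaart and Wellner, 1996, Section 2.14). Almost surely, $\delta(I)\le\varepsilon+o(1)$ uniformly over the replacements. By (B.8), $\operatorname{cond}(S)\le\Psi(\varepsilon)+o(1)$. Eventually more than half of the numbers $\log|S^{-1/2}X_i|$ lie in a fixed bounded interval. So $\sigma_S=O(1)$ and $\operatorname{dist}(\check V,S)\to0$, which proves the bias bound.

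*Risk.* For clean samples and large $n$, we claim that $\log S$ satisfies the tail bound of Lemma A.1. For bounded $r$ this follows from (B.8) and (B.10). For large $r$, the case $S=T$ is Lemma A.1 itself.

In the remaining case, $\operatorname{cond}(S)>e^r$ implies that some $V$ has $\delta(V)<1/2$ and $\operatorname{cond}(V)>e^r$. The wedge defined by (B.9) then contains at least $n/4$ of the $U_i$, and these satisfy $|U_i^Tv_-|\le e^{-r/4}$. A union bound over subsets of the sample and an $e^{-r/4}$-net of the sphere bounds the probability of this event by
$$(3e^{r/4})^p\,2^n\,(Ce^{-r/4})^{n/4}\le e^{-cnr}$$
for $n\ge8p$ and $r\ge C$. This proves the claim.

It follows that $E\ell(S)^2\le C$ and $\operatorname{dist}(\hat V,S)=\tilde O(n^{-1/2})$. Also $\sigma\le\sigma_S+\|\log S\|\le\sigma_S(1+\|\log S\|)$. Hence
$$\mathbf 1\{\check V\ne\hat V\}\le\Big(\frac{n^{1/4}\operatorname{dist}(\hat V,S)(1+\|\log S\|)}\sigma\Big)^6=\tilde O(n^{-3/2}\sigma^{-6}).$$
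By Cauchy–Schwarz, $E\ell(\check V)\le E\ell(\hat V)+K^Cn^{-3/2}\sigma^{-2}$. The extra term is absorbed by the error in (B.3), so Theorem 4.1 and Corollary 4.2 carry over. Since $P(\check V\ne\hat V)\to0$, so does Theorem 5.1. ∎
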